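\documentclass[12pt]{article}
\usepackage{amsthm, amsmath, amssymb, natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bX}{\boldsymbol{X}}
\DeclareMathOperator{\rank}{rank}

\title{\bf A Short Proof of the Conditions for Posterior Propriety of the Beta-Binomial-Logit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an improper hyper-prior, the Beta-Binomial-Logit model has a proper posterior for some data sets and not for others. Tak and Morris (2015) classified these data sets by a case analysis. We replace that analysis with one observation: for any independent hyper-priors, only the first success and the first failure in each group affect propriety. The classification then follows from two elementary integrals. Two of the conditions stated in 2015 turn out to be sufficient but not necessary. We give counterexamples and prove the exact conditions, which cover all data sets, including those left open there.
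\end{abstract}

\section{INTRODUCTION}\label{sec1}

Counts of successes in different groups are often too dispersed for a Binomial model. A standard remedy gives each group its own Beta-distributed success probability \citep{skellam}. When the mean of that probability follows a logistic regression \citep{williams, kahn}, the result is the Beta-Binomial-Logit (BBL) model. Independently for $j=1,\ldots,k$,
\begin{align}
y_j\mid p_j &\sim \textrm{Bin}(n_j,\ p_j),\\
p_j\mid r,\bb &\sim \textrm{Beta}(rp^E_j,\ rq^E_j),\\
p^E_j=1-q^E_j&=\frac{1}{1+\exp(-\bx_j^\top\bb)}.
\end{align}
The numbers of trials $n_j\ge1$ and the covariates $\bx_j\in\mathbf{R}^m$ are known, and the hyper-parameters $r>0$ and $\bb\in\mathbf{R}^m$ are unknown. The intercept-only model has $m=1$ and $\bx_j=1$ for all $j$.

Improper hyper-priors are common here. \citet{albert} and \citet{daniels} take $\bb$ to be flat, and \citet[Chapter 5]{gelman} use $dr/r^{1.5}$. The closest work to ours is \citet{tm15}, whose main result, their Table~1, lists conditions for posterior propriety when the density of $r$ is proper or a power and the density of $\bb$ is proper or flat. Their proof distinguishes three kinds of data sets and passes through three lemmas, five theorems and a corollary.

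A coin shows why less is needed. As far as propriety is concerned, 37 Heads in 100 tosses turn out to be equivalent to one Head in two tosses, and 100 Heads in 100 tosses to one Head in one toss. After this reduction, a group contributes one of three factors to the likelihood, up to a constant:
\begin{center}
\begin{tabular}{c|c|c}
successes only & failures only & both outcomes\\
\hline
$p^E_j$ & $q^E_j$ & $p^E_jq^E_j\,r/(1+r)$
\end{tabular}
\end{center}
The integrals over $r$ and $\bb$ then separate exactly.

We justify this reduction and deduce the necessary and sufficient conditions in Table~\ref{tab1}, using only calculus and Tonelli's theorem. The 2015 table cannot be proved word for word, because two of its conditions are not necessary in general. We prove all of its sufficiency claims, prove its necessity claims wherever they are true, and refute them otherwise.

Section~\ref{sec2} sets up the likelihood. Section~\ref{sec3} states the results and compares them with earlier ones, and Section~\ref{sec4} contains the counterexamples. The proofs are in three short appendices.

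\section{INFERENTIAL MODEL}\label{sec2}

The joint hyper-prior density is $f(r)g(\bb)$, where $f$ and $g$ are non-negative measurable functions, neither of which vanishes almost everywhere. We call a density proper if its integral is finite. The main examples are $g\propto1$ and $f(r)\propto(t+r)^{-u-1}$ with $t\ge0$ and $u>0$. The latter is proper unless $t=0$.

Integrating out $p_j$ gives the Beta-Binomial probability
\[
\binom{n_j}{y_j}\frac{B(y_j+rp^E_j,\ n_j-y_j+rq^E_j)}{B(rp^E_j,\ rq^E_j)}.
\]
Since $B(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$ and $\Gamma(a+1)=a\Gamma(a)$, the likelihood is
\begin{equation}\label{lik}
L(r,\bb)=\prod_{j=1}^k\binom{n_j}{y_j}
\frac{\prod_{i=0}^{y_j-1}(rp^E_j+i)\ \prod_{i=0}^{n_j-y_j-1}(rq^E_j+i)}{\prod_{l=0}^{n_j-1}(r+l)},
\end{equation}
where an empty product equals one. By Tonelli's theorem, the posterior of $(r,\bb)$ and the full posterior of $(p_1,\ldots,p_k,r,\bb)$ have the same normalizing constant,
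\begin{equation}
Z=\int_{\mathbf{R}^m}\int_0^\infty f(r)g(\bb)L(r,\bb)\,dr\,d\bb .
\end{equation}

\section{POSTERIOR PROPRIETY}\label{sec3}

Because $L>0$, we always have $Z>0$, so propriety means $Z<\infty$. Two features of the data will decide it. The first is taken from \citet{tm15}.

\begin{defn}
Call group $j$ interior if $0<y_j<n_j$ and extreme otherwise. Let $k_y$ count the interior groups, and let $\bX_y$ have the rows $\bx_j^\top$ of those groups.
\end{defn}

The second is the overlap condition of \citet{aa}, in a form that includes full rank of the design.

\begin{defn}
A non-zero $\bd\in\mathbf{R}^m$ separates the data if $\bx_j^\top\bd\ge0$ whenever $y_j>0$, and $\bx_j^\top\bd\le0$ whenever $y_j<n_j$. The data overlap if no such $\bd$ exists.
\end{defn}

\subsection{Conditions for posterior propriety}

Table~\ref{tab1} displays the conditions that we shall prove.

\begin{table}[ht]
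\centering
\caption{Necessary and sufficient conditions for $Z<\infty$, valid for every data set ($0\le k_y\le k$) and all covariates.}\label{tab1}
\medskip
\begin{tabular}{|c|c|c|}
\hline
 & $f$ proper & $f(r)\propto r^{-u-1}$, $u>0$\\
\hline
$g$ proper & no condition & $k_y>u$\\
\hline
$g\propto1$ & overlap & $k_y>u$ and overlap\\
\hline
\end{tabular}
\end{table}

Keep at most one success and one failure from each group. Up to a constant, the likelihood of what is left is $s(r)h(\bb)$, where
\begin{equation}
s(r)=\Big(\frac{r}{1+r}\Big)^{k_y},\qquad
h(\bb)=\prod_{j:\,y_j>0}p^E_j\prod_{j:\,y_j<n_j}q^E_j .
\end{equation}
The first lemma says that the discarded trials never matter.

\begin{lem}\label{lem1}
For any $f$ and $g$ and any data, the posterior is proper if and only if both
\[
I=\int_0^\infty f(r)s(r)\,dr\qquad\textrm{and}\qquad J=\int_{\mathbf{R}^m}g(\bb)h(\bb)\,d\bb
\]
are finite.
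\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

The product form \eqref{lik} and the bound $L\le Csh$, with $C$ constant, both appear group by group in Appendix~A of \citet{tm15}. Their lower bounds differ from their upper bounds, and they argue necessity separately in each setting. The new step is to use $sh$ for necessity too. This is possible because $L/(sh)$ is bounded away from zero in each of $r$ and $\bb$ when the other is held fixed.

The function $h$ is an ordinary logistic regression likelihood, so the next lemma is a known fact \citep{chen, speckman}. We include a direct proof, whose first half is the usual compactness argument.

\begin{lem}\label{lem2}
The integral $\int_{\mathbf{R}^m}h(\bb)\,d\bb$ is finite if and only if the data overlap.
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

The two lemmas give Table~\ref{tab1}. We also record the special cases needed to compare it with earlier statements.

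\begin{thm}\label{main}
For each hyper-prior in Table~\ref{tab1}, the posterior is proper if and only if the listed condition holds. Moreover:
\begin{enumerate}
\item[(a)] If $\rank(\bX_y)=m$, the data overlap. The converse holds when every group is interior.
\item[(b)] In the intercept-only model, the data overlap if and only if they contain at least one success and at least one failure.
\item[(c)] If $k_y=0$ and $f$ is any improper density, the posterior is improper for every $g$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Posterior propriety in previous studies}

For $k_y=0$, Table~1 of \citet{tm15} makes three claims. Two proper hyper-priors always give propriety, and $r^{-u-1}$ never does. A proper $f$ with a flat $g$ does so, in the intercept-only model, exactly when an all-success group and an all-failure group both occur. These claims, and their Theorems 3.4 and 3.5, follow from Table~\ref{tab1} with (b) and (c). Table~\ref{tab1} also settles the case of general covariates, which that preprint leaves open.

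For $k_y\ge1$, their table is ours with $k_y\ge u+1$ in place of $k_y>u$, and with $\rank(\bX_y)=m$ in place of overlap. Each of their conditions implies ours, so all of their sufficiency claims follow. Their necessity claims fare as follows.
\begin{itemize}
\item The inequalities $k_y\ge u+1$ and $k_y>u$ are equivalent for integer $u$, and then their Theorems 3.2 and 3.3 follow as stated. For any other $u$, they disagree at the single value $k_y=\lceil u\rceil$, where necessity fails. Their Appendix~D infers divergence from the unboundedness of $r^{k_y-u-1}$ at zero, but for this value of $k_y$ the singularity is integrable.
\item The rank condition is equivalent to overlap when all groups are interior, by (a), which gives their Theorem 3.1. It is also equivalent to overlap in the intercept-only model, by (b). In general it is not necessary, because extreme groups can make the likelihood decay in directions that the interior groups leave free. Hence extreme groups cannot always be ignored, contrary to their Corollary 3.1.
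\end{itemize}

These comparisons concern the 2015 preprint. We have not examined the full text of the journal version \citep{tm17}, where some statements may differ. As we recall it, that version relates the case $k_y=0$ to separation in logistic regression, and we claim no priority for that connection.

For the hyper-prior $d\bb\,dr/(1+r)^2$ of \citet{albert} and \citet{daniels}, the exact condition is overlap. For $dr/r^{1.5}$ with a proper $g$, it is $k_y\ge1$. This is the condition of \citet{gelman}, which is therefore correct although the preprint disputes it. Finally, $f(r)=1/r$ gives $I=\infty$ because $s(r)\to1$ as $r\to\infty$. This confirms the observation of \citet{tm15} that $dr/r$ never yields a proper posterior.

\section{EXAMPLES}\label{sec4}

\subsection{Data of one coin and of three coins}

In the following two counterexamples $Z$ has a closed form, so they can be checked without Section~\ref{sec3}. Write $\lambda(v)=e^v/(1+e^v)^2$ for the standard logistic density.

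Toss one coin twice and observe one Head. In the intercept-only model, $L=2\lambda(\beta_1)\,r/(1+r)$. With $f(r)=r^{-1.5}$ and $g=1$,
\[
Z=2\int_0^\infty\frac{dr}{\sqrt r\,(1+r)}=2\pi .
\]
With the proper density $g=\lambda$ instead, $Z=\pi/3$, because $\int\lambda^2=1/6$. Both posteriors are proper, although $k_y=1<1.5=u+1$.

Now give this coin the covariate $(1,0)^\top$, and add two coins with covariate $(1,1)^\top$. Toss each new coin once, and suppose that one shows Heads and the other Tails. Then $L=2\lambda(\beta_1)\lambda(\beta_1+\beta_2)\,r/(1+r)$. With $f(r)=(1+r)^{-2}$ and $g=1$,
\[
Z=\int_0^\infty\frac{2r\,dr}{(1+r)^3}=1 .
\]
The posterior is proper, although $\rank(\bX_y)=1<2=m$.

\subsection{Data of five hospitals}

Section 4.2 of \citet{tm15} considers the two hypothetical data sets in Table~\ref{tab2}, with $\bx_j=(1,\textrm{EMR}_j)^\top$ and a flat $g$. The density $f$ is one of $r^{-2}$, $r^{-1.5}$, $(1+r)^{-2}$ and $(1+r)^{-1.5}$. Since $\rank(\bX_y)=1$, all eight posteriors are reported there as improper.

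\begin{table}[ht]
\centering
\caption{Patients $n_j$, deaths $y_j$ and expected mortality rates EMR$_j$ (in percent), from Table 4 of \citet{tm15}.}\label{tab2}
\medskip
\begin{tabular}{llccccc}
\hline
 & $j$ & 1 & 2 & 3 & 4 & 5\\
 & $n_j$ & 54 & 75 & 93 & 104 & 105\\
\hline
First set & $y_j$ & 1 & 0 & 0 & 0 & 0\\
 & EMR$_j$ & 4.30 & 2.21 & 2.59 & 4.73 & 3.28\\
\hline
Second set & $y_j$ & 1 & 2 & 0 & 0 & 0\\
 & EMR$_j$ & 4.30 & 4.30 & 2.59 & 4.73 & 3.28\\
\hline
\end{tabular}
\end{table}

In either set, hospitals 1, 3 and 4 require a separating vector to satisfy
\[
d_1+4.30\,d_2=0,\qquad d_1+2.59\,d_2\le0,\qquad d_1+4.73\,d_2\le0 .
\]
Subtracting the equation from the inequalities gives $d_2\ge0$ and $d_2\le0$, so $\bd=\boldsymbol{0}$ and the data overlap. Thus seven of the eight posteriors are proper. The exception is the first set with $f(r)=r^{-2}$, for which $k_y=u=1$.

\section{CONCLUSION}

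With independent hyper-priors, propriety of the BBL posterior depends on the counts only through which groups contain a success and which contain a failure. The number of interior groups controls the integral over $r$, and a logistic regression likelihood controls the integral over $\bb$. This gives the classification of Tak and Morris, in corrected and completed form, by one argument for all data sets.

The proof of Lemma~\ref{lem1} needs only $0<p^E_j<1$, so it applies to other link functions as well. It does rely on the product form of the hyper-prior, and we have not treated hyper-priors under which $r$ and $\bb$ are dependent.

\section*{APPENDIX A: PROOF OF LEMMA \ref{lem1}}

The $j$th fraction in \eqref{lik} has $n_j$ factors in its numerator and $n_j$ in its denominator. Take out the numerator factors with $i=0$, of which there are one or two, together with equally many initial factors of the denominator. According as $y_j=n_j$, $y_j=0$ or $0<y_j<n_j$, the part taken out is
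\[
\frac{rp^E_j}{r},\qquad \frac{rq^E_j}{r}\qquad\textrm{or}\qquad\frac{rp^E_j\cdot rq^E_j}{r(r+1)} .
\]
The product of these parts over $j$ is $s(r)h(\bb)$. Pair off the remaining factors in any fixed way. Then $L=shR$, where $R$ is a positive constant times a finite, possibly empty, product of ratios $(rw+i)/(r+l)$ with $i,l\ge1$ and with $w$ equal to some $p^E_j$ or $q^E_j$. Since $0<w<1$, each ratio satisfies
\[
\max\Big\{\frac{w}{l},\ \frac{1}{r+l}\Big\}\ \le\ \frac{rw+i}{r+l}\ \le\ i .
\]
Multiplying gives $R\le C$, $R\ge c_1(\bb)$ and $R\ge c_2(r)$, for a constant $C$ and strictly positive continuous functions $c_1$ and $c_2$. By Tonelli's theorem,
\[
Z\le CIJ,\qquad Z\ge I\int_{\mathbf{R}^m} g\,h\,c_1\,d\bb,\qquad Z\ge J\int_0^\infty f\,s\,c_2\,dr .
\]
The two displayed integrals are strictly positive. Hence $Z$ is finite if and only if $I$ and $J$ are. \qed

\section*{APPENDIX B: PROOF OF LEMMA \ref{lem2}}

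Form a list $\bz_1,\ldots,\bz_N$ containing $-\bx_j$ for each $j$ with $y_j>0$, and $\bx_j$ for each $j$ with $y_j<n_j$. Put $M(\bb)=\max_i\bz_i^\top\bb$. Then
\[
h(\bb)=\prod_{i=1}^N\frac{1}{1+\exp(\bz_i^\top\bb)},
\]
and a non-zero $\bd$ separates the data exactly when $M(\bd)\le0$.

If the data overlap, the continuous function $M$ has a minimum $\epsilon>0$ on the unit sphere. Therefore $h(\bb)\le e^{-M(\bb)}\le e^{-\epsilon\|\bb\|}$, which is integrable.

Otherwise some unit vector $\bd$ separates the data, and then $h(\bb+\bd)\ge h(\bb)>0$ for all $\bb$. Translation by $\bd$ carries each of the disjoint slabs $\{\bb: l\le\bd^\top\bb<l+1\}$, $l=0,1,2,\ldots$, onto the next. The integrals of $h$ over these slabs are thus positive and non-decreasing in $l$, so their sum is infinite. \qed

\section*{APPENDIX C: PROOF OF THEOREM \ref{main}}

Since $s\le1$ and $h\le1$, a proper $f$ gives $I<\infty$ and a proper $g$ gives $J<\infty$. For $f(r)=r^{-u-1}$ with $u>0$, the integrand of $I$ is asymptotic to $r^{k_y-u-1}$ at zero and to $r^{-u-1}$ at infinity, so $I<\infty$ exactly when $k_y>u$. For a flat $g$, Lemma~\ref{lem2} shows that $J<\infty$ exactly when the data overlap. Lemma~\ref{lem1} now gives Table~\ref{tab1}.

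(a) The two inequalities for an interior group say that $\bx_j^\top\bd=0$. Every separating vector is therefore a non-zero solution of $\bX_y\bd=\boldsymbol{0}$. When all groups are interior, every such solution separates.

(b) A positive scalar $d$ separates exactly when there are no failures, and a negative one exactly when there are no successes.

(c) Here $s=1$, so $I=\int_0^\infty f(r)\,dr=\infty$ and Lemma~\ref{lem1} applies. \qed

\end{document}
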